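# Multicast Routing with Multiple QoS Constraints: A Constant Number of Trees Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multicast connection often has to meet several additive end-to-end constraints at once. With one constraint, a shortest path tree serves every terminal that can be served at all. With $m\ge2$ constraints, every terminal may have a feasible path while no tree is feasible.

We prove that whenever every terminal has a feasible path, $\exp(O(m\varepsilon^{-2}\log^2(m/\varepsilon)))$ trees suffice to serve each terminal within a factor $1+\varepsilon$ of all constraints. This holds in every directed network, and the number of trees does not depend on the network, the weights or the number of terminals. For fixed $m$ and $\varepsilon$, the trees can be found in polynomial time, and minimizing their total cost reduces to the Directed Steiner Tree problem with a constant loss.

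Both relaxations are necessary. For each fixed $m\ge2$, it is NP-hard in directed networks to find a single tree that violates the constraints by a factor less than $m$, even when a feasible tree exists. Any constant violation requires $\exp(\Omega(m))$ trees in the worst case. Finally, no bounded number of trees suffices if one of two constraints must be met exactly and the other within a constant factor.

**Keywords:** Multicast, Quality of Service, Multi-constrained Routing, Tree Covers, Approximation Algorithms.

---

Interactive group applications place simultaneous bounds on delay, jitter and loss. Each of these is commonly modeled as additive along a path (loss after taking logarithms). Multicast protocols, however, forward data along trees. A basic question is therefore how well trees can support several additive constraints.

For a single constraint, Orda and Sprintson [16] reduced the minimum cost problem to the Directed Steiner Tree problem through a *Layers Graph*. For $K$ terminals and any fixed $\delta>0$, they obtained a cost ratio of $O(K^\delta)$ with no violation of the constraint. Their reduction depends on the fact that a union of feasible paths contains a feasible tree.

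This fact fails for two constraints, as observed by Kuipers and Van Mieghem [15]. Let both bounds be 1. Join the source to a node $u$ by two links of weights $(1,0)$ and $(0,1)$, and attach two terminals to $u$ by links with these same two weights. Each terminal has a feasible path, but every tree that reaches both exceeds a bound by a factor of 2.

Multi-constrained *paths* are well understood. For a fixed number of constraints they can be approximated within $1+\varepsilon$ in polynomial time [17, 19, 20], and a near-linear time algorithm for restricted shortest paths has recently appeared [1]. The paths computed for different terminals need not fit into a few trees, though. For *trees*, the standard guarantee is a violation factor of $m$, obtained by merging the $m$ metrics into one [14, 20]. The path aggregation theorem of Chen, Hathcock, Hershkowitz and Ravi [6] turns given feasible paths into one tree with violation $O(\log K)$. Other work uses heuristics [18] or returns general subgraphs [10, 15]. An approximation scheme for multi-constrained multicast trees is announced in [13]. Theorem 1 below shows that, unless P = NP, none exists when links are directed, the output is one tree and every terminal must receive the guarantee.

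The natural remedy is to split the group and give each part its own tree. One tree per terminal always works, but forfeits the benefit of multicast. Our main result is that *a number of trees depending only on $m$ and $\varepsilon$ achieves violation $1+\varepsilon$*. In fact, one family of that size approximates every path leaving the source. It thus plays, for several metrics, the role that the shortest path tree plays for one. We know of no earlier bound independent of both the network size and the number of terminals, even for $m=2$.

Section 1 defines the problem and states the results. Section 2 determines what one tree can achieve. Section 3 proves the main theorem, and Section 4 adds costs. Section 5 gives lower bounds on the number of trees, and Section 6 discusses open questions.

## 1 Model and Problem Formulation

### 1.1 Basic definitions

A *network* is a directed graph $G(V,E)$ with $N$ nodes, $M$ links and a source $s$. Parallel links are allowed; they can be removed by subdivision. Each link $l$ has a cost $c_l$ and a *weight vector* $w_l$ with $m\ge2$ coordinates. All these numbers are nonnegative rationals. The cost of a subgraph $H$ is $C(H)=\sum_{l\in H}c_l$.

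Paths are simple, and the weight of a path is $w(\mathcal P)=\sum_{l\in\mathcal P}w_l$. Inequalities, floors and ceilings of vectors are taken coordinatewise. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_A$ for the indicator vector of a set $A$ of coordinates.

A *tree* is rooted at $s$ and directed away from it; it need not span $V$. For a node $v$ of a tree $\mathcal T$, let $w_{\mathcal T}(v)$ be the weight of the tree path from $s$ to $v$.

Metric $j$ has an end-to-end bound $D_j>0$. After dividing metric $j$ by $D_j$, we call a path *feasible* if $w(\mathcal P)\le\mathbf 1$.

**Definition 1 (Violation)** The *violation* of a family of trees for a terminal set $X$ is the least $\alpha$ such that every $t\in X$ lies in a tree $\mathcal T$ of the family with $w_{\mathcal T}(t)\le\alpha\mathbf 1$. It is infinite if some terminal lies in no tree.

**Definition 2 ($\varepsilon$-cover)** A family of trees is an *$\varepsilon$-cover* of $G$ if, for every node $v$ and every path $\mathcal P$ from $s$ to $v$, some tree $\mathcal T$ of the family contains $v$ and satisfies
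$$w_{\mathcal T}(v)\le w(\mathcal P)+\varepsilon\|w(\mathcal P)\|_\infty\mathbf 1 .$$

Throughout, $0<\varepsilon\le1$.

### 1.2 Problem formulation

**Problem MCM (Multi-Constrained Multicast)** *Given a network and a set $X$ of $K$ terminals, each of which has a feasible path from $s$, find a family of few trees with small violation and small total cost.*

The total cost is the sum of the costs of the trees, so a shared link is paid for once per tree. We compare it with $OPT$, the least cost of a *subgraph* that contains a feasible path to every terminal. Any family of trees with violation at most 1 costs at least $OPT$, regardless of its size.

### 1.3 Related problems

**Problem DST (Directed Steiner Tree)** *Given a directed graph with link costs, a source and $K$ terminals, find a cheapest tree that contains all terminals.*

Problem DST can be approximated within $O(K^\delta)$ in polynomial time for every fixed $\delta>0$ [5], and within $O(\log^2K/\log\log K)$ in quasi-polynomial time [8, 9]. It has no deterministic polynomial time $N^{o(1)}$-approximation unless FPT = W[1] [11].

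**Problem MSAT (Monotone Satisfiability)** *Given a CNF formula in which each clause is nonempty and has only positive or only negative literals, decide whether it is satisfiable.*

Problem MSAT is NP-complete [7].

### 1.4 Our results

The main result, Theorem 2, states that every network has an $\varepsilon$-cover with at most
$$Q(m,\varepsilon)=\exp\!\big(O(m\varepsilon^{-2}\log^2(m/\varepsilon))\big)$$
trees. The table lists three schemes for Problem MCM. For fixed $m$ and $\varepsilon$ they run in polynomial time, except that the third also makes one call to a $\rho(K)$-approximation algorithm for Problem DST.

| Scheme | Number of trees | Violation | Total cost |
|---|---|---|---|
| 1 | $1$ | $m$ | no guarantee |
| 2 | $Q(m,\varepsilon)$ | $1+\varepsilon$ | no guarantee |
| 3 | $Q(m,\varepsilon/4)$ | $1+\varepsilon$ | $O_{m,\varepsilon}(\rho(K))\cdot OPT$ |

The first scheme is classical, and our contribution is to prove it optimal (Theorem 1). Theorem 4 shows that, for fixed $\varepsilon$, the exponent of $Q$ is optimal up to a factor $O(\log^2m)$. Theorem 5 shows that the slack cannot be removed from even one constraint.

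## 2 First Approximation Scheme: one tree, but a large violation

The first scheme returns a shortest path tree for the link lengths $\|w_l\|_1$. A feasible path has length at most $m$, so this tree has violation at most $m$. We show by a reduction from Problem MSAT that the factor cannot be lowered.

### 2.1 Switches

Fix a monotone formula $\varphi$. The network will have distinguished nodes called *ports*. Each port $u$ has a *nominal set* $\nu(u)$ of coordinates, and its intended weight is $\mathbf 1_{\nu(u)}$.

**Definition 3 (Switch)** A *switch* between distinct ports $u$ and $u'$ consists of:

- a new node for each variable of $\varphi$, with links from $u$ and from $u'$;
- a new port for each clause, with links from the nodes of its variables.

All these links have weight zero. Ports of positive clauses have nominal set $\nu(u)$, and ports of negative clauses have nominal set $\nu(u')$. No other links will enter the new nodes.

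**Lemma 1** *Suppose that $\varphi$ is unsatisfiable and that a tree $\mathcal T$ contains $u$, $u'$ and all ports of a switch between them. Then some port of the switch has nominal set $\nu(u)$ and weight $w_{\mathcal T}(u')$, or has nominal set $\nu(u')$ and weight $w_{\mathcal T}(u)$.*

*Proof:* Call a variable true if its node belongs to $\mathcal T$ and has parent $u$, and false otherwise. Some clause is unsatisfied. If it is positive, the parent of its port is a false variable, whose own parent must be $u'$. If it is negative, the parent of its port is a true variable, whose parent is $u$. ∎

### 2.2 The network $G_r$

For $r\ge2$ we build a network $G_r$ with $r$ metrics. Stage 0 consists of the port $s$, with $\nu(s)=\emptyset$. For $t=1,\dots,r$, stage $t$ is built as follows.

1. For each port $u$ of stage $t-1$ and each $j\notin\nu(u)$, add a port with nominal set $\nu(u)\cup\{j\}$. It is entered from $u$ by a link of weight $\mathbf 1_{\{j\}}$.
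2. Perform $r-1$ *mixing steps*. A mixing step adds a switch between every two ports of stage $t$ that exist when the step begins. The new ports also belong to stage $t$.

All ports other than $s$ are terminals. The network is acyclic, and every port $u$ has a path of weight $\mathbf 1_{\nu(u)}$. A mixing step takes $n$ ports to at most $n+n^2|\varphi|$, so $G_r$ has polynomial size for fixed $r$.

**Lemma 2** *If $\varphi$ is satisfiable, then $G_r$ has a tree with violation 1. Otherwise every tree has violation at least $r$.*

*Proof:* Suppose a satisfying assignment is given. In each switch, attach true variables to $u$ and false variables to $u'$, and attach each clause to a variable that satisfies it. Together with the links of Step 1, this gives every port its intended weight.

Now let $\varphi$ be unsatisfiable, and let $\mathcal T$ contain all ports. We prove the following for $t=0,\dots,r-1$:

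> There is a set $A$ of $t$ coordinates such that, for every $j\notin A$, some port of stage $t$ with nominal set $A$ has weight at least $t$ in coordinate $j$.

This is trivial for $t=0$. Assume it holds for some $t\le r-2$, and let $J$ be the complement of $A$. We follow the construction of stage $t+1$. For $i\in J$, let $B_i$ be the set of those $j\in J$ for which some port built so far has nominal set $A\cup\{i\}$ and weight at least $t+1$ in coordinate $j$. These sets only grow, and after Step 1 we have $i\in B_i$ for every $i\in J$.

Suppose that before a mixing step a largest set $B_i$ differs from $J$. Take $j\in J\setminus B_i$ and a port $u'$ witnessing $j\in B_j$. For each $h\in B_i$, the step adds a switch between $u'$ and a port witnessing $h\in B_i$. By Lemma 1, after this switch is added we have $j\in B_i$ or $h\in B_j$. So either $B_i$ gains $j$, or $B_j$ comes to contain both $j$ and all of the old $B_i$. In both cases the largest size increases.

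After $r-1$ steps, therefore, some $B_i$ equals $J$. The set $A\cup\{i\}$ then proves the statement for $t+1$.

For $t=r-1$, let $j$ be the single coordinate outside $A$. Step 1 of stage $r$ creates a port with weight at least $r$ in coordinate $j$. ∎

### 2.3 Optimality of the scheme

**Theorem 1** *Fix $m$ and $q$ such that $r=\lfloor m/q\rfloor\ge2$. On acyclic instances of Problem MCM with weights in $\{0,1\}^m$, it is NP-hard to distinguish between the following cases:*

1. *some single tree has violation 1;*
2. *every family of $q$ trees has violation at least $r$.*

*In particular, unless P = NP, no polynomial time algorithm finds one tree with violation less than $m$ whenever a feasible tree exists.*

*Proof:* We use $q$ tiers, each with its own $r$ coordinates. Tier 1 is a copy of $G_r$. For $i<q$, every terminal of tier $i$ is the source of a separate copy of $G_r$ in tier $i+1$. The terminals of all copies are terminals of the instance. The size is polynomial, and every terminal has a feasible path. If $\varphi$ is satisfiable, the trees of Lemma 2 combine into one tree with violation 1.

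Suppose $\varphi$ is unsatisfiable, and let $\mathcal T_1,\dots,\mathcal T_q$ be trees. Put $u_0=s$, and for $i=1,\dots,q$ consider the copy of tier $i$ with source $u_{i-1}$. The part of $\mathcal T_i$ in this copy is empty or is a tree rooted at $u_{i-1}$. By Lemma 2, the copy has a terminal $u_i$ that is missing from $\mathcal T_i$ or satisfies $\|w_{\mathcal T_i}(u_i)\|_\infty\ge r$. Every path to $u_q$ passes through all the $u_i$. Hence no $\mathcal T_i$ reaches $u_q$ with all coordinates below $r$. ∎

**Note 1** Taking $q=1$ and an unsatisfiable $\varphi$ gives an unconditional statement. There are networks in which every terminal has a feasible path and every tree has violation at least $m$.

## 3 Second Approximation Scheme: few trees and a small violation

It is not enough to take shortest path trees for many linear combinations of the metrics. Among parallel links of weights $(1,1)$, $(3/2,0)$ and $(0,3/2)$, no such tree selects the feasible one.

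Instead, we grow each tree in many short rounds and change the linear combination, or *price vector*, between rounds. To track a path $\mathcal P$, we raise the price of each metric in which the tree has spent more than $\mathcal P$. This kind of steering goes back to Blackwell [4], and the exponential prices follow the online routing method of Aspnes et al. [2].

The difficulty is that a node has only one parent. A node of $\mathcal P$ may be captured by a branch with a different history, which needs different prices. We therefore let a round start only from nodes whose weights lie in one small cell, so that the same prices suit all of them. We then show that boundedly many sequences of cells and prices suffice for all paths.

### 3.1 Schedules

We first treat feasible paths only. Put
$$\eta=\frac1{\lceil20/\varepsilon\rceil},\qquad b=1+\eta,\qquad \gamma=\eta(1+3\eta),\qquad \mu=1-\eta(1+5\eta).$$
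Since $\eta\le1/20$, we have
$$\eta b\le\gamma(1-\eta),\qquad \gamma(2-\mu)\le1-\mu,\qquad \ln(1/\mu)\le(1+10\eta)\ln b. \tag{1}$$
The first two inequalities reduce to $3\eta\le1$ and $8\eta+15\eta^2\le1$. The third follows from $\ln(1/\mu)\le(1-\mu)/\mu$, $\ln b\ge\eta/b$ and $(1+5\eta)b\le(1+10\eta)\mu$.

Let $R$ be the least positive integer such that
$$2+\frac2\eta\ln(mR)\le10\eta R, \tag{2}$$
and let $L=4m^2R^2$. Then $R\ge4$ and $R=O(\varepsilon^{-2}\log(m/\varepsilon))$.

We prepare the network in three steps. Delete every link with $\|w_l\|_\infty>1$. Multiply all weights by $R$. Replace every link by a directed path of $2m^2R^2/\eta$ links that share its weight equally. In the resulting network $\hat G$, each feasible path of $G$ has weight at most $R\mathbf 1$, and every link satisfies
$$\|w_l\|_1\le\frac{\eta}{2mR}. \tag{3}$$

**Definition 4 (Schedule)** A *schedule* is a sequence $(x^n,y^n)$, $0\le n<L$, of pairs of vectors in $\{0,\dots,2R\}^m$, such that both $x^n$ and $y^n$ are nondecreasing in $n$. Its *prices* in round $n$ are
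$$\theta^n_j=1+\min\{\pi^n_j,\,mR\},\qquad\text{where }\ \pi^n_j=b^{x^n_j}\mu^{y^n_j}.$$
The price of a path $\mathcal P$ in round $n$ is $\theta^n\cdot w(\mathcal P)$.

Informally, $x^n$ is the weight the tree has spent, and $y^n$ is the weight of the tracked path accounted for so far. Note that $1\le\theta^n_j\le2mR$. By (3), every link has price at most $\eta$.

**Lemma 3** *There are at most $(L+1)^{4mR}=\exp(O(m\varepsilon^{-2}\log^2(m/\varepsilon)))$ schedules.*

*Proof:* A schedule consists of $2m$ nondecreasing scalar sequences of length $L$. Each is determined by the number of its entries that are at least $k$, for $k=1,\dots,2R$. ∎

### 3.2 Algorithm GROW

**Algorithm GROW** (input: $\hat G$ and a schedule; output: a tree $\mathcal T$)

1. Set $\mathcal T\leftarrow\{s\}$ and $F_0\leftarrow\{s\}$.
2. For $n=0,\dots,L-1$:
   - Set $S_n\leftarrow\{u\in F_n:\lfloor w_{\mathcal T}(u)\rfloor=x^n\}$.
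   - Run Dijkstra's algorithm with all nodes of $S_n$ at distance zero and link lengths $\theta^n\cdot w_l$. Use only links whose heads are outside $\mathcal T$ at the start of the round.
   - Let $F_{n+1}$ be the set of nodes outside $\mathcal T$ at distance at most 1. Attach them to $\mathcal T$ by the shortest path forest.
3. Return $\mathcal T$.

Let $\mathcal T_n$ be the tree at the start of round $n$. Both $\mathcal T_n$ and $F_n$ depend only on the schedule entries before round $n$. The weight of a node never changes after it is attached. Two further properties are immediate.

**(G1)** Every $v\in F_{n+1}$ satisfies $w_{\mathcal T}(v)=w_{\mathcal T}(u)+g$ for some $u\in S_n$ and some $g\ge0$ with $\theta^n\cdot g\le1$. In particular, $g\le\mathbf 1$.

**(G2)** Suppose a path of price at most 1 starts in $S_n$ and its other nodes lie outside $\mathcal T_n$. Then those nodes belong to $F_{n+1}$.

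### 3.3 Tracking a path

The analysis uses the potential
$$\Phi(z,y)=\sum_{j=1}^m b^{z_j}\mu^{y_j}.$$

**Lemma 4** *Let $\mathcal P$ be a path in $\hat G$ from $s$ to $v$ with $w(\mathcal P)\le R\mathbf 1$. For some schedule, Algorithm GROW returns a tree that contains $v$ and satisfies $w_{\mathcal T}(v)\le w(\mathcal P)+\varepsilon R\mathbf 1$.*

*Proof:* We may assume $v\ne s$. We choose the schedule round by round, for as long as $v\notin\mathcal T_n$. Let $a_n$ be the *last* node of $\mathcal P$ that lies in $\mathcal T_n$. We will also define vectors $p^n\ge0$, starting with $p^0=0$, and we set
$$x^n=\lfloor w_{\mathcal T}(a_n)\rfloor,\qquad y^n=\lfloor p^n\rfloor .$$
We maintain three invariants.

**(I1)** $a_n\in F_n$, and hence $a_n\in S_n$.

**(I2)** $p^n$ is at most the weight of the prefix of $\mathcal P$ ending at $a_n$, and $\|p^n\|_1\ge n(1-\eta)/(2mR)$.

**(I3)** *Every* $u\in S_n$ satisfies
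$$\Phi(w_{\mathcal T}(u),y^n)\le m+\gamma\sum_j\Big(p^n_j+\pi^n_j\,(p^n_j-y^n_j)\Big).$$

They hold for $n=0$. Assume that they hold for $n$ and that $v\notin\mathcal T_n$.

*Step 1: the entry is admissible.* By (I2), $y^n\le p^n\le w(\mathcal P)\le R\mathbf 1$. Hence $\|p^n\|_1\le mR$, and (I2) gives $n<L$.

Apply (I3) to $u=a_n$, using $w_{\mathcal T}(a_n)\ge x^n$ and $p^n_j-y^n_j<1$. This yields
$$\sum_j\pi^n_j\le m+\gamma mR+\gamma\sum_j\pi^n_j .$$
Since $R(1-2\gamma)\ge1$, it follows that $\sum_j\pi_j^n\le mR$. In particular, $\theta^n_j=1+\pi^n_j$.

Now take logarithms in $\pi^n_j\le mR$. By (1), (2) and $\ln b\ge\eta/2$,
$$x^n_j+2\le(1+10\eta)y^n_j+\frac2\eta\ln(mR)+2\le w_j(\mathcal P)+20\eta R\le w_j(\mathcal P)+\varepsilon R. \tag{4}$$
Thus $x^n$ and $y^n$ lie in $\{0,\dots,2R\}^m$.

*Step 2: termination.* If $v\in F_{n+1}$, then (G1) gives $w_{\mathcal T}(v)\le x^n+2\cdot\mathbf 1$, and (4) is the required bound. We complete the schedule by repeating its last entry. From now on, assume $v\notin F_{n+1}$.

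*Step 3: progress along $\mathcal P$.* Let $\mathcal P'$ be the maximal subpath of $\mathcal P$ that starts at $a_n$ and has price at most 1, and let $\Delta=w(\mathcal P')$. No node after $a_n$ on $\mathcal P$ lies in $\mathcal T_n$. By (G2), all nodes of $\mathcal P'$ other than $a_n$ therefore belong to $F_{n+1}$. So $\mathcal P'$ ends before $v$. The next link has price at most $\eta$, and hence
$$1-\eta<\theta^n\cdot\Delta\le1. \tag{5}$$

In particular, $\mathcal P'$ has at least one link. The node $a_{n+1}$ is the end of $\mathcal P'$ or a later node of $\mathcal P$, so it lies in $F_{n+1}$. This proves (I1) for $n+1$. Setting $p^{n+1}=p^n+\Delta$ gives (I2), by (5) and $\theta^n_j\le2mR$.

By (G1), $x^{n+1}\ge x^n$. By (5), $\Delta\le\mathbf 1$, so each coordinate of $y^{n+1}-y^n$ is 0 or 1. Thus the schedule remains nondecreasing.

*Step 4: the potential.* Take any node of $S_{n+1}$, and let $z'$ be its weight. By (G1), $z'=z+g$, where $z$ is the weight of a node of $S_n$ and $\theta^n\cdot g\le1$. We have $z_j<x^n_j+1$. Also $b^{g_j}\le1+\eta g_j$, since $0\le g_j\le1$. Together with (1) and (5), these facts give
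$$\Phi(z',y^n)-\Phi(z,y^n)\le\eta b\sum_j\pi^n_jg_j\le\eta b\le\gamma\sum_j(1+\pi^n_j)\Delta_j .$$
Put $\hat\pi_j=b^{x^{n+1}_j}\mu^{y^n_j}$, so that $\hat\pi_j\ge\pi^n_j$. Adding (I3) for $z$, we obtain
$$\Phi(z',y^n)\le m+\gamma\sum_j\Big(p^{n+1}_j+\hat\pi_j\,(p^{n+1}_j-y^n_j)\Big). \tag{6}$$

We pass from (6) to (I3) for $n+1$ one coordinate at a time. If $y^{n+1}_j=y^n_j$, then $\pi^{n+1}_j=\hat\pi_j$ and neither side changes.

Otherwise $y^{n+1}_j=y^n_j+1$ and $\pi^{n+1}_j=\mu\hat\pi_j$. Since $z'_j\ge x^{n+1}_j$, the left side decreases by at least $(1-\mu)\hat\pi_j$. Writing $f=p^{n+1}_j-y^{n+1}_j\in[0,1)$, the right side decreases by
$$\gamma\hat\pi_j(1+f-\mu f)\le\gamma(2-\mu)\hat\pi_j\le(1-\mu)\hat\pi_j,$$
where the last step uses (1). So the inequality is preserved, and (I3) holds for $n+1$.

By Step 1, the invariants imply $n<L$. The process must therefore end in Step 2. ∎

**Lemma 5** *There is a family of trees in $G$, one for each schedule, with the following property. For every feasible path $\mathcal P$ from $s$ to a node $v$, some tree $\mathcal T$ of the family contains $v$ and satisfies $w_{\mathcal T}(v)\le w(\mathcal P)+\varepsilon\mathbf 1$.*

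*Proof:* Run Algorithm GROW on every schedule. A tree path in $\hat G$ that ends at an original node traverses each subdivided link completely or not at all. Hence each output induces a tree in $G$ on the original nodes it contains. Apply Lemma 4 and divide the weights by $R$. ∎

### 3.4 Approximation Scheme

Lemma 5 already gives violation $1+\varepsilon$ for Problem MCM. For fixed $m$ and $\varepsilon$, it uses a constant number of runs of Dijkstra's algorithm on a graph with $O(M)$ links. To obtain an $\varepsilon$-cover, we must also treat paths of all magnitudes. We do so by letting widely separated scales share a tree.

To *extend* a tree $\mathcal T'$ by a tree $\mathcal T''$, add to $\mathcal T'$ every node of $\mathcal T''$ that it lacks, together with that node's entering link in $\mathcal T''$. The result is a tree in which the paths of $\mathcal T'$ are unchanged. The path to a node $v\in\mathcal T''$ is a path of $\mathcal T'$ followed by a possibly empty suffix of the path to $v$ in $\mathcal T''$. Thus, if all weights in $\mathcal T'$ are at most $B\mathbf 1$, the new weight of $v$ is at most $w_{\mathcal T''}(v)+B\mathbf 1$.

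**Theorem 2** *There is a function $Q(m,\varepsilon)=\exp(O(m\varepsilon^{-2}\log^2(m/\varepsilon)))$ such that every network with $m$ nonnegative metrics has an $\varepsilon$-cover of at most $Q(m,\varepsilon)$ trees. The cover can be computed deterministically in time $Q(m,\varepsilon)$ times a polynomial in the input length and $1/\varepsilon$. It has violation at most $1+\varepsilon$ for every set of terminals that have feasible paths.*

*Proof:* One tree of zero-weight links covers all paths of weight zero.

Call an integer $r$ *relevant* if some link satisfies $2^{r-1}/N<\|w_l\|_\infty\le2^r$. There are $O(M\log N)$ relevant integers. If a path satisfies
$$2^{r-1}<\|w(\mathcal P)\|_\infty\le2^r, \tag{7}$$
then $r$ is relevant.

For each relevant $r$, apply Lemma 5 to the weights $w/2^r$ with accuracy $\varepsilon/4$. This gives a tree $\mathcal T_{r,\sigma}$ for each schedule $\sigma$. Delete from it every node whose weight exceeds $2^{r+1}$ in some coordinate. What remains is a tree, and the guarantee of Lemma 5 is unaffected.

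Let $h=\lceil\log_2(16/\varepsilon)\rceil$. For each schedule $\sigma$ and each residue class modulo $h$, build one tree as follows. Start with $\{s\}$, and extend it by the trees $\mathcal T_{r,\sigma}$ for the relevant $r$ in that class, in increasing order. By induction, all weights are at most $2^{r+2}\mathbf 1$ after scale $r$ is added. Just before scale $r$ is added, they are therefore at most $2^{r-h+2}\mathbf 1\le(\varepsilon/4)2^r\mathbf 1$.

Let $\mathcal P$ be a path from $s$ to $v$ satisfying (7), and let $\sigma$ be the schedule that Lemma 5 provides for it at scale $r$. In the tree built for $\sigma$ and the class of $r$, the weight of $v$ is at most
$$w(\mathcal P)+\frac\varepsilon4 2^r\mathbf 1+\frac\varepsilon42^r\mathbf 1\le w(\mathcal P)+\varepsilon\|w(\mathcal P)\|_\infty\mathbf 1 .$$

The number of trees is $h$ times the number of schedules, plus one, and Lemma 3 gives the stated bound. The size of $\hat G$, the number of rounds and the bit lengths of the prices are polynomial in the input length and $1/\varepsilon$. This gives the running time. ∎

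**Note 2** The cover does not depend on the terminal set, so it remains valid as members join and leave. Its union has at most $Q(m,\varepsilon)(N-1)$ links. For fixed $m$ and $\varepsilon$, a subgraph with $O(N)$ links thus preserves all trade-offs between the metrics from the source, in the sense of Definition 2.

## 4 Third Approximation Scheme: few trees, a small violation and low cost

We now reduce cost minimization to Problem DST. We use a Layers Graph as in [16], with vector-valued layers and the standard rounding of weights [19].

With several metrics, an optimal subgraph may enter a link with many different accumulated weights. The Layers Graph charges for the link once for each of them, so its optimum is not obviously close to $OPT$. Theorem 2 bounds this overcharge by a constant.

### 4.1 Layers Graph

Let $\varepsilon'=\varepsilon/4$, $Q'=Q(m,\varepsilon')$, $\lambda=\varepsilon'/N$ and $Z=\lfloor(1+2\varepsilon')/\lambda\rfloor$. The *rounded weight* of a link is $\hat w_l=\lceil w_l/\lambda\rceil$.

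The Layers Graph $\hat L$ has a node $v^z$ for every $v\in V$ and $z\in\{0,\dots,Z\}^m$. Each link $l=(u,v)$ gives a link $(u^z,v^{z+\hat w_l})$ of cost $c_l$ whenever both ends exist. For each $t\in X$ there is a new terminal $t'$, entered at zero cost from every $t^z$. The source is $s^0$. This is an instance of Problem DST with $K$ terminals and $N\cdot O(N/\varepsilon)^m$ nodes.

**Lemma 6** *The optimum of this instance is at most $Q'\cdot OPT$.*

*Proof:* Apply Theorem 2, with accuracy $\varepsilon'$, to an optimal subgraph. Assign each terminal to a tree of the cover that reaches it with weight at most $(1+\varepsilon')\mathbf 1$. In each tree, keep only the paths to its assigned terminals.

Every remaining tree path has rounded weight at most $(1+\varepsilon')/\lambda+N=(1+2\varepsilon')/\lambda$ in each coordinate. This weight is integral, so it is at most $Z\mathbf 1$. Map each node $v$ of a tree to $v^z$, where $z$ is the rounded weight of its tree path. This embeds the tree in $\hat L$ at cost at most $OPT$. The at most $Q'$ embedded trees, together with zero-cost links, connect $s^0$ to all terminals. ∎

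**Lemma 7** *A solution $\mathcal T'$ of this instance yields a subgraph $H$ of $G$ with $C(H)\le C(\mathcal T')$, in which every terminal has a path of weight at most $(1+2\varepsilon')\mathbf 1$.*

*Proof:* Let $H$ consist of the links that have a copy in $\mathcal T'$. The path to $t'$ projects to a walk from $s$ to $t$ of weight at most $\lambda Z\mathbf 1\le(1+2\varepsilon')\mathbf 1$. Removing cycles does not increase its weight. ∎

### 4.2 Approximation Scheme

The scheme builds $\hat L$, runs an algorithm for Problem DST on it, and forms the subgraph $H$ of Lemma 7. It returns an $\varepsilon'$-cover of $H$.

**Theorem 3** *Fix $m$ and $\varepsilon$. In polynomial time, with one call to a $\rho(K)$-approximation algorithm for Problem DST, the scheme solves Problem MCM with at most $Q'=Q(m,\varepsilon/4)$ trees and violation at most $1+\varepsilon$. The union of the trees costs at most $Q'\rho(K)\,OPT$, and their total cost is at most $(Q')^2\rho(K)\,OPT$.*

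*Proof:* Lemmas 6 and 7 give $C(H)\le Q'\rho(K)\,OPT$. By Theorem 2, the cover of $H$ has at most $Q'$ trees, each contained in $H$. Its violation is at most $(1+\varepsilon')(1+2\varepsilon')\le1+\varepsilon$. ∎

**Note 3** For fixed $m$ and $\varepsilon$, the algorithms cited in Section 1.3 give a cost ratio of $O(K^\delta)$ in polynomial time, and of $O(\log^2K/\log\log K)$ in quasi-polynomial time. Conversely, setting all weights to zero turns any such scheme into an algorithm for Problem DST with the same ratio. So, once constantly many trees and violation $1+\varepsilon$ are allowed, the achievable ratios for the two problems agree as functions of $K$ up to a constant factor.

## 5 Lower Bounds

### 5.1 The number of trees

We adapt the halving construction of Azar, Naor and Rom [3] for online load balancing so that it defeats many trees at once. We use Hoeffding's inequality [12] in the following form. If $k$ numbers are sampled without replacement from a list of numbers in $[0,r]$, their average falls below the average of the list by $\tau$ or more with probability at most $\exp(-2k\tau^2/r^2)$.

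**Theorem 4** *Let $r\ge1$ be an integer and let $m\ge2^r$. There is an acyclic instance of Problem MCM, with weights in $\{0,1\}^m$, in which every family with violation less than $r/4$ has at least $\exp(\lfloor m/2^r\rfloor/(8r^2))$ trees.*

*Proof:* Let $n=\lfloor m/2^r\rfloor$, and fix a set $U_0$ of $n2^r$ coordinates. Create a node for every chain $U_0\supset U_1\supset\dots\supset U_t$ with $t\le r$ in which each set has half the size of its predecessor. The chain with $t=0$ is the source, and the chains with $t=r$ are the terminals.

Each chain with $t<r$ has its own *hub*. For every $S\subset U_t$ with $|S|=|U_t|/2$, a link of weight $\mathbf 1_S$ leads from the chain to its hub. Links of weight zero lead from the hub to all chains that extend this chain by one set. Choosing $S=U_t\setminus U_{t+1}$ at each step gives a feasible path to each terminal.

Consider a family of fewer than $\exp(n/(8r^2))$ trees. We construct a chain such that, for each $t$, every tree containing the node $(U_0,\dots,U_t)$ gives it a weight whose average over $U_t$ is at least $t/4$. This is trivial for $t=0$.

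Suppose it holds for some $t<r$. In every tree that contains the hub, the hub's weight has entries in $[0,r]$ and average at least $t/4+1/2$ over $U_t$. Choose $U_{t+1}$ as a uniformly random half of $U_t$; it has at least $n$ elements. For each such tree, the average over $U_{t+1}$ is below $(t+1)/4$ with probability at most $\exp(-n/(8r^2))$. By the union bound, some choice works for all trees.

At $t=r$ we reach a terminal whose weight, in every tree containing it, has a coordinate of at least $r/4$. ∎

By Theorems 2 and 4, for every fixed violation $\alpha>1$ and large $m$, the worst-case number of trees lies between $\exp(\Omega(m))$ and $\exp(O(m\log^2m))$.

### 5.2 Exact constraints

Approximation schemes for paths can keep one metric exact [19, 20]. A bounded number of trees cannot. In this subsection we leave the bounds $D_1,D_2$ unnormalized.

**Theorem 5** *For every integer $q\ge1$ and every $\alpha\ge1$, there is an acyclic instance of Problem MCM with two metrics and the following property. For any $q$ trees, some terminal is reached by none of them with weight at most $(D_1,\alpha D_2)$.*

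*Proof:* Fix an integer $\Lambda>2\alpha$. For a string $\sigma$ over $\{0,\dots,q\}$, let $J(\sigma)=\sum_k\Lambda^{q-\sigma_k}$. Consider the finitely many strings all of whose proper prefixes have $J<\Lambda^q$. Call such a string *inner* if $J(\sigma)<\Lambda^q$, and a *leaf* otherwise. A leaf satisfies $\Lambda^q\le J(\sigma)<2\Lambda^q$.

Number these strings $0,\dots,n$ in lexicographic order, with prefixes first, and write $\operatorname{rk}(\sigma)$ for the number of $\sigma$. Set $D_1=2^{n+1}$ and $D_2=2\Lambda^q$.

There is a node $v_\sigma$ for each string, and the empty string gives the source. Each inner string $\sigma$ also has a hub $h_\sigma$. For $i=0,\dots,q$, *link $i$* leads from $v_\sigma$ to $h_\sigma$ and has weight $(2^{\operatorname{rk}(\sigma i)},\Lambda^{q-i})$. Links of weight zero lead from $h_\sigma$ to each $v_{\sigma i}$. Each leaf $\sigma$ has a terminal $t_\sigma$, entered from $v_\sigma$ by a link of weight $(D_1-2^{\operatorname{rk}(\sigma)+1}+1,\,0)$.

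The path to $t_\sigma$ that uses link $\sigma_k$ at the $k$th hub is feasible. Its second weight is $J(\sigma)<D_2$. Its first weight, before the last link, is a sum of distinct powers of 2 not exceeding $2^{\operatorname{rk}(\sigma)}$, and so is at most $2^{\operatorname{rk}(\sigma)+1}-1$.

Now let $q$ trees be given. Each uses at most one link into any hub, so at every hub some link $i$ is used by none of them. Starting from the empty string, repeatedly append such an $i$ until a leaf $\sigma$ is reached. Any tree path to $t_\sigma$ then uses, for every $k$, a link other than $\sigma_k$ at the $k$th hub.

If it uses a larger number at some hub, the corresponding string comes after $\sigma$ in the order. That link has first weight at least $2^{\operatorname{rk}(\sigma)+1}$, so the path exceeds $D_1$. Otherwise it uses a smaller number at every hub. Its second weight is then at least $\Lambda J(\sigma)\ge\Lambda^{q+1}>\alpha D_2$. ∎

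## 6 Discussion

In directed networks with $m$ additive constraints, the best violation that one tree can guarantee is exactly $m$. A number of trees that depends only on $m$ and $\varepsilon$ brings it down to $1+\varepsilon$. With this relaxation, and for fixed $m$ and $\varepsilon$, approximation guarantees for Directed Steiner Tree carry over to multi-constrained multicast up to a constant factor. This extends the approach of Orda and Sprintson [16] to several constraints.

The constant $Q(m,\varepsilon)$ is far too large for all schedules to be enumerated in practice, and three questions remain open.

1. For fixed $m$, is a number of trees polynomial in $1/\varepsilon$ enough?
2. What violation can be achieved with polynomially many trees in $m$? Theorem 4 gives a lower bound of $\Omega(\log m)$, and we have no matching upper bound.
3. Theorems 2 and 3 apply to symmetric networks as a special case, but the reduction of Section 2 relies on link directions. Can one tree do better than the factor $m$ in symmetric networks when $m$ is large?
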